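# The Memory Cost of Dynamic Interactive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive learning on a feedback graph with $n$ concepts, querying weighted medians finds the target after $O(\log n)$ mistakes. Gao, Maranzatto and Reyzin [2022] showed that on low diameter graphs a learner can instead follow the feedback and remember a single concept. We determine how much must be remembered in general: $\Theta(\log^2 n)$ bits are necessary and sufficient for the logarithmic mistake bound. More generally, for some $c>0$ and every $1\le K\le n^c$, there is an undirected graph on which making at most $K\log n$ mistakes per move of the target requires $\Omega(\log^2 n/\log 2K)$ bits. A learner with room for a constant number of concepts therefore makes $n^{\Omega(1)}$ mistakes. The lower bound holds for randomized learners with unlimited computation, with noiseless feedback, and already for a fixed target. For polylogarithmic $K$ it holds on unweighted graphs.

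## 1 Introduction

A recommender system learns what a user wants by making proposals and receiving corrections. Between two visits it keeps a profile of the user. The set of possible recommendations is enormous, so one would like this profile to be not much larger than a single recommendation.

Building on the equivalence queries of Angluin [1988], Emamjomeh-Zadeh and Kempe [2017] modeled such interactions as a search in a graph. The $n$ vertices are concepts, and a correction is an edge on a shortest path to the target. Emamjomeh-Zadeh et al. [2016] had proved that $\log n$ noiseless queries suffice in every undirected graph. Later work improved the bounds under noise [Dereniowski et al., 2019, 2021] and allowed the target to move [Emamjomeh-Zadeh et al., 2020].

Gao et al. [2022] unified the models of target movement and analyzed two very different learners. The first has a logarithmic mistake bound on every graph, but keeps a likelihood for every state of the transition model. The second keeps only its latest feedback, and does well when the diameter is small. This raises the question of whether some learner has both advantages. Large diameter is not in itself an obstacle, since noiseless binary search on a path only stores the two ends of an interval.

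We show that no such learner exists. Making $O(\log n)$ mistakes requires $\Omega(\log^2 n)$ bits, even on unweighted graphs of polylogarithmic diameter. Up to a constant factor, this is the cost of storing the entire interaction. With $O(\log n)$ bits the number of mistakes is $n^{\Omega(1)}$ on weighted graphs, and exceeds every polynomial in $\log n$ on unweighted graphs (Theorems 5.1 and 5.3). We also give a matching upper bound that tolerates noise and moving targets (Theorem 3.1). To our knowledge, no memory lower bound beyond the trivial $\Omega(\log n)$ was known for this search problem.

The closest earlier result is the theorem of Raz [2016] that learning parities from random examples takes quadratic memory or exponentially many examples. Our probabilistic analysis adapts his proof. We also use the idea, due to Angluin and Kharitonov [1995], of making queries useless by requiring unforgeable tags. Dodis et al. [2022] construct such tags against adversaries with bounded memory. Tradeoffs between memory and queries are known in convex optimization as well [Marsden et al., 2022].

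These results do not transfer directly, because shortest path feedback is very rigid. A learner that keeps following correct feedback walks along a shortest path. The two ends of this walk determine exactly which targets agree with *all* the answers on the way. If every answer were a fresh random linear equation, two vertices would store the whole linear system. Moreover, the learner may query any auxiliary vertex that a reduction introduces. Our main construction is an undirected graph that erases old equations from its distance function while revealing almost nothing at its auxiliary vertices.

## 2 Preliminaries

We recall the existing models and then define memory. Logarithms are base 2, and $H$ is the binary entropy.

### 2.1 Static model

**Definition 2.1** (Feedback graph and version space [Emamjomeh-Zadeh and Kempe, 2017]). A feedback graph is a connected undirected graph $G$ on a set $V$ of $n$ concepts, with positive edge weights $w$. Let $S_G(q,q)=\{q\}$, and for a neighbor $z$ of $q$ let
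$$S_G(q,z)=\{v: w(q,z)+\operatorname{dist}(z,v)=\operatorname{dist}(q,v)\}.$$

The learner knows $G$ but not the target $t\in V$. In each round it queries a vertex $q$, and it makes a *mistake* if $q\ne t$. The feedback $z$ is $q$ or a neighbor of $q$, and is *correct* if $t\in S_G(q,z)$. With probability $1-p$, independently of the past, the user must give some correct feedback. Otherwise the feedback is arbitrary. Our lower bounds use only correct feedback, so they hold for every $p$.

A *weighted median* for likelihoods $\lambda:V\to\mathbb R_{\ge0}$ is a vertex $q$ minimizing $\sum_v\lambda(v)\operatorname{dist}(q,v)$.

**Lemma 2.2** (Emamjomeh-Zadeh et al. [2016, Lemma 4]). *If $q$ is a weighted median and $z$ is a neighbor of $q$, then $S_G(q,z)$ carries at most half of the total likelihood.*

### 2.2 Dynamic model

**Definition 2.3** (Unified model [Gao et al., 2022]). The learner knows a directed transition graph $G'$ with $n'\ge2$ states and out-degrees at most $\Delta'$, where $\Delta'\ge2$. Each state is labeled by a concept, and the target is the label of the current state. Between rounds the state stays put or follows an arc. It moves at most $B$ times in $R$ rounds, where $1\le B\le R$.

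The algorithm of Gao et al. [2022, Theorem 3.1] stores $n'$ likelihoods and has mistake bound
$$\frac{1}{1-H(p)}\big(\log n'+B\log\Delta'+R\cdot H(B/R)\big).\tag{1}$$
Their "Follow the Feedback" procedure stores one vertex and makes $O(dB+pR)$ mistakes on unweighted graphs of diameter $d$.

### 2.3 Bounded memory

**Definition 2.4.** A learner *uses $s$ bits* if between rounds it is in one of at most $2^s$ states. Its query is a function of its state, and its next state is a function of its state and the feedback. Both functions may also depend arbitrarily on the known graphs, the round number, and a read-only random string.

Thus we count only the information carried from one round to the next. Computation and scratch space within a round are free.

## 3 The unified model with small memory

For a fixed target and no noise, $O(\log^2 n)$ bits hold all the answers that the median algorithm receives. In the dynamic model the history is much longer. We restart the likelihood update of Gao et al. periodically, and we skip quiet stretches with a counter in the style of Page [1954].

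Fix $0<p<1/2$ and let $I=1-H(p)$. Define
$$\gamma=1-2^{-I/4},\qquad \omega=\frac p{1-p},\qquad J=\Big\lceil \frac{4\log n'}{I}\Big\rceil,\qquad M=\Big\lceil\frac{\log(2R/B)}{\log(1/\omega)}\Big\rceil .$$
Let $P$ be the adjacency matrix of $G'$ divided by $\Delta'$, and let $\Pi=(1-\gamma)\sum_{j\ge0}\gamma^jP^j$. The row sums of $\Pi$ are at most 1.

A list of answers determines a query as follows. Start with likelihood $1/n'$ on each state. At every point, the current query $q$ is the weighted median of the likelihoods summed by label, with ties broken in a fixed way. To process the next answer $z$ in the list, multiply the likelihood of a state by $1-p$ if its label is in $S_G(q,z)$ and by $p$ otherwise, and then apply $\Pi$.

**Algorithm 1.** Keep a list, initially empty, and a counter $\kappa$, initially 0. In each round, make the query $q$ determined by the list and receive $z$.

1. If $z=q$, set $\kappa\gets\min(\kappa+1,M)$.
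2. Otherwise, if $\kappa>0$, set $\kappa\gets\kappa-1$.
3. Otherwise, append $z$ to the list. If the list now has length $J$, empty it.

**Theorem 3.1.** *For fixed $p$, Algorithm 1 uses $O(\log n'\log n+\log\log(4R/B))$ bits and makes*
$$O\big(\log n'+B\log\Delta'+B\log(2R/B)\big)$$
*mistakes in expectation. This is within a constant factor of (1).*

*Proof.* The memory bound is immediate. Call a round *open* if it starts with $\kappa=0$. The query changes only after open rounds. Let $A_0$ count the open rounds without a mistake, $A_1$ the open rounds with a mistake, and $A_2$ the remaining mistakes.

Consider the potential that equals $\omega^\kappa$ when the current query is the target, and 1 otherwise. A mistaken round cannot increase it, and a move increases it by at most 1. In a round without a mistake its expected change is at most $-(1-2p)$ if $\kappa=0$, at most $0$ if $0<\kappa<M$, and at most $\omega^M$ if $\kappa=M$. Hence
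$$(1-2p)\,\mathbb EA_0\le 1+B+R\omega^M\le3B.$$
Next consider the potential that equals $\kappa$ when the current query is wrong, and 0 otherwise. It is unchanged by rounds without a mistake. It falls by at least $1-2p$ in expectation in the rounds counted by $A_2$, rises by at most 1 in those counted by $A_1$, and rises by at most $M$ at a move. Hence
$$(1-2p)\,\mathbb EA_2\le \mathbb EA_1+BM.$$

To bound $A_1$, give each appended answer the score $\log(2(1-p))$ if it is correct and $\log(2p)$ if it is not. Suppose that one list receives $j$ answers, and that $b$ moves occur between the first and the last. By Lemma 2.2 the total likelihood after these answers is at most $2^{-j}$. The true sequence of states contributes at least $\frac1{n'}(1-\gamma)^j(\gamma/\Delta')^b$ times the product of its factors $1-p$ and $p$. So the scores in this list sum to at most $\log n'+jI/4+b\log(\Delta'/\gamma)$.

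There are at most $1+(A_0+A_1)/J$ nonempty lists, so the total score is at most
$$\log n'+\tfrac I2(A_0+A_1)+B\log(\Delta'/\gamma).$$
In an open round with a mistake, correct feedback is always appended. The expected total score is therefore at least $I\cdot\mathbb EA_1+\log(2p)\cdot\mathbb EA_0$. It follows that $\mathbb EA_1=O(\log n'+B\log\Delta')$, which proves the theorem. ∎

Taking $G'$ to be the complete graph on $V$ gives the following.

**Corollary 3.2.** *If the target moves arbitrarily and $R\le B\cdot\mathrm{poly}(n)$, then $O(\log^2n)$ bits suffice for $O(B\log n)$ expected mistakes on every feedback graph.*

## 4 Memory lower bound

This section contains the main construction. To *subdivide* a graph with integer weights is to replace each edge of weight $w$ by a path of $w$ unit edges. The new vertices may also be queried.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $L\ge512$ be a power of two, and let $k\ge1$ and $1\le m\le L$ be integers. There are a feedback graph $G$ and a set $\mathcal T$ of its vertices such that:*

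1. *$G$ has at most $L^{Cmk}$ vertices and integer weights. Its weights and diameter are at most $(kL)^{CmL^{1/m}}$.*
2. *For a uniformly random target in $\mathcal T$ and a suitable rule for giving correct feedback, every learner that uses at most $k^2\log L$ bits makes a mistake in each of the first $T=\lfloor kL/400\rfloor$ rounds with probability at least $2/3$.*

*Statement 2 also holds in the subdivision of $G$.*

The target will contain a secret key, and certain vertices will record a few linear equations about this key. These records are arranged in $kL$ levels. Querying a true record yields a random true equation of the next level, while querying a false record sends the learner back. A learner that can store many equations solves for the key and skips levels. A learner with little memory must climb or guess.

### 4.1 Equations and records

Let $\mathbb F$ be the field with $L$ elements and let $h=32k$. A *key* is a vector
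$$x=(\bar x,x_1,\dots,x_k)\in\mathbb F^{2h}\times\mathbb F^k.$$
Fix distinct $\gamma_1,\dots,\gamma_{L-1}\in\mathbb F$ and define subspaces of $\mathbb F^{2h}$ by
$$Y_\alpha=\{(y,\gamma_\alpha y):y\in\mathbb F^h\}\quad(1\le\alpha<L),\qquad Y_L=\{0\}.$$
Any two of these intersect only in $0$.

The *levels* are $0,1,\dots,kL$. Level $\ell=(i-1)L+\alpha$, with $i\in[k]$ and $\alpha\in[L]$, has *stage* $i$ and *position* $\alpha$. An *equation* of this level is an affine function
$$e(x)=\langle y,\bar x\rangle+x_i-b,\qquad y\in Y_\alpha,\ b\in\mathbb F,$$
tagged with $\ell$. It is *true* if it vanishes at the key. A *sample* of level $\ell$ is the true equation obtained from a uniformly random $y\in Y_\alpha$.

We arrange the levels in a tree rooted at 0, which specifies the equations that a record keeps. Let $0=\nu_0<\nu_1<\dots<\nu_{L-1}$ be the $L$ smallest nonnegative integers with at most $m$ ones in binary, and let $N=m\lceil L^{1/m}\rceil$. Choosing one bit from each of $m$ blocks of $\lceil L^{1/m}\rceil$ bits gives at least $L$ such integers, so $\nu_{L-1}<2^N$. Set $\nu_L=2^N$.

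For $\ell=(i-1)L+\alpha$, the *scale* $j(\ell)\in\{0,\dots,N\}$ is the index of the lowest one in $\nu_\alpha$. Deleting this one gives some $\nu_\beta$ with $0\le\beta<\alpha$. The *parent* of $\ell$ is $(i-1)L+\beta$.

For $m=1$, which suffices for weighted graphs, all levels of stage $i$ are children of $(i-1)L$. Larger $m$ only serves to reduce the weights.

**Lemma 4.2.** *Let $\ell$ be a level of stage $i$.*

1. *The path from $\ell$ to the root consists of at most $m$ levels of stage $i$, followed by $(i-1)L,(i-2)L,\dots,0$.*
2. *The parent of $\ell$ lies on the path from $\ell-1$ to the root. The levels that precede it on this path have distinct scales, all smaller than $j(\ell)$.*

*Proof.* The first part follows from the definition. For the second, it suffices to show that deleting from $\nu_{\alpha-1}$ all ones below index $j(\ell)$ gives $\nu_\beta$. This is clear for $\alpha=L$. For $\alpha<L$, let $j$ be the highest index at which $\nu_{\alpha-1}$ and $\nu_\alpha$ differ. Deleting the ones of $\nu_\alpha$ below $j$ gives an integer in $(\nu_{\alpha-1},\nu_\alpha]$ with at most $m$ ones. That integer must be $\nu_\alpha$, so $j=j(\ell)$ and the claim follows. ∎

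A *record* $\sigma$ of level $\ell$ consists of one equation for each nonzero level on the path from $\ell$ to the root. It is *true* if all its equations are true. Its *prefixes* are itself and its restrictions to the paths of the ancestors of $\ell$. We write $\sigma^-$ for the prefix at the parent of $\ell$, and $\rho$ for the empty record of level 0.

We will reduce learning to the following *record game*. The key is uniformly random. In each round a deterministic player names two records $\sigma$ and $\tau$, as a function of its state and the round number. The equations of each record are tested in increasing order of level, stopping at the first false one. If $\sigma$ is true and has level $\ell<kL$, a fresh sample of level $\ell+1$ is then drawn. The player sees the test results and the sample, and updates its state by a rule that may depend on the round. It *wins* if an equation of level $kL$ passes a test or is sampled.

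The following lemma is proved in Appendix A.

**Lemma 4.3.** *A player with at most $L^{k^2}$ states wins within $T=\lfloor kL/400\rfloor$ rounds with probability less than $1/4$.*

### 4.2 The feedback graph

Let $\Lambda=kL$. An element $t\in\mathcal T$ consists of a key and a *color* in $[\Lambda]$. We first build a gadget $\Gamma$ with a function $\phi_v:\mathcal T\to\mathbb Z$ at each vertex $v$. Up to a common shift, $\phi_v(t)$ will be the distance from $v$ to $t$.

Every record is a vertex of $\Gamma$. Let $\chi_\sigma(t)=-1$ if $\sigma$ is true for the key of $t$, and $\chi_\sigma(t)=1$ otherwise. Let $u_\ell=(\Lambda+2)^{j(\ell)}$. Define $\phi_\rho=0$, and for $\sigma$ of level $\ell\ge1$ define
$$\phi_\sigma=\phi_{\sigma^-}+(\Lambda+1)u_\ell\,\chi_\sigma .$$

Now take a record $\sigma$ of level $\ell-1$ and an equation $e$ of level $\ell$. Let $\tau$ be the record of level $\ell$ formed by $e$ and the prefix of $\sigma$ at the parent of $\ell$. Passing from $\sigma$ to $\tau$ must erase the contribution $g=\phi_\sigma-\phi_{\tau^-}$ of the dropped equations. Write $u=u_\ell$. By Lemma 4.2,
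$$|g|\le(\Lambda+1)\sum_{j<j(\ell)}(\Lambda+2)^j<u .$$

We erase $g$ one color at a time. The *corridor* of $(\sigma,e)$ has a vertex $(\sigma,e,X)$ for each $X\subseteq[\Lambda]$ with $X\subseteq[\,|X|+1\,]$, and
$$\phi_{(\sigma,e,X)}(t)=\phi_\sigma(t)+(|X|+1)\,u\,\chi_\tau(t)+(u-g(t))\cdot\mathbf 1[\tau\text{ is true and the color of }t\text{ is in }X].$$

The edges of $\Gamma$ are listed below, with one edge of the first kind for each nonempty record. They are undirected, and the last column follows by subtraction.

| $v$ | $v'$ | weight | $\phi_{v'}(t)-\phi_v(t)$ |
|---|---|---|---|
| $\tau^-$ | $\tau$ | $(\Lambda+1)u$ | $(\Lambda+1)u\,\chi_\tau(t)$ |
| $\sigma$ | $(\sigma,e,\emptyset)$ | $u$ | $u\,\chi_\tau(t)$ |
| $(\sigma,e,X)$ | $(\sigma,e,X\cup\{a\})$, $a\notin X$ | $u$ | $-g(t)$ if $\tau$ is true and $t$ has color $a$; otherwise $u\,\chi_\tau(t)$ |
| $(\sigma,e,[\Lambda])$ | $\tau$ | $u$ | $-u$ if $\tau$ is true; otherwise $-g(t)$ |

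Along each edge, $\phi_v(t)$ changes by at most the weight. Call a step *tight* for $t$ if it decreases $\phi_v(t)$ by exactly the weight. The table gives the following tight steps.

- **(a)** From a false record $\sigma$, go to $\sigma^-$.
- **(b)** From a true record $\sigma$ of level below $kL$, go to $(\sigma,e,\emptyset)$ for any true equation $e$ of the next level.
- **(c)** From $(\sigma,e,X)$ with $\tau$ false, delete the largest element of $X$, or go to $\sigma$ if $X=\emptyset$.
- **(d)** From $(\sigma,e,X)$ with $\tau$ true, go to $\tau$ if $X=[\Lambda]$. Otherwise add the smallest color missing from $X$, provided that it is not the color of $t$.
- **(e)** If $\tau$ is true, the smallest missing color is that of $t$, and $|X|\le\Lambda-2$, add the color $|X|+2$.

Call the records of level $kL$ and the corridor vertices with $|X|=\Lambda-1$ *exits*. Every other vertex has a tight step for every $t$.

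Let $\delta(v)$ be the distance from $v$ to $\rho$ in $\Gamma$, so that $|\phi_v(t)|\le\delta(v)$. Let $D=2\max_v\delta(v)$. The graph $G$ has one copy $\{o\}\times\Gamma$ of the gadget for each $o\in\mathcal T$, and we identify $o$ with the vertex $(o,\rho)$. For each exit $v$ and all $o'\ne o$, an *exit edge* of weight $D+\phi_v(o')$ joins $(o,v)$ to $(o',\rho)$.

**Lemma 4.4.** *For every $t\in\mathcal T$,*
$$\operatorname{dist}((o,v),t)=\begin{cases}\delta(v)&\text{if }o=t,\\ D+\phi_v(t)&\text{if }o\ne t.\end{cases}$$

*Proof.* Let $f$ be the right side. It vanishes at $t$ and is positive elsewhere. Along an edge within a copy, it changes by at most the weight. An exit edge from $(o,v)$ to $(o',\rho)$ has weight $w\ge D-\delta(v)\ge\delta(v)$. Along it, $f$ changes by exactly $w$ if $t=o'$, by $D-\delta(v)$ if $t=o$, and by $|\phi_v(t)|\le\delta(v)$ otherwise. Hence $f$ is at most the distance to $t$.

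Conversely, every vertex other than $t$ has an edge along which $f$ decreases by exactly the weight. In the copy of $t$, take a shortest path in $\Gamma$ to $\rho$. In any other copy, take the exit edge to $t$ from an exit, and a tight step from any other vertex. These edges lead to $t$ along a path of length $f$. ∎

### 4.3 The feedback

*Proof of Theorem 4.1.* By Lemma 4.2, each level has at most $L^{k+m(h+1)}$ records. Each record starts at most $L^{h+1}$ corridors, each with at most $(\Lambda+1)^2$ vertices. Also $|\mathcal T|=L^{2h+k}\Lambda$ and $\Lambda\le L^k$. So $G$ has $L^{O(mk)}$ vertices. Every $v$ satisfies $\delta(v)\le(k+m+1)(\Lambda+2)^{N+1}$, and the weights and diameter of $G$ are $O(D)$. This proves statement 1.

We prove statement 2 for $G$ and its subdivision together. Subdividing preserves the distances between original vertices. In the subdivision, answering with an edge of $G$ means answering with the first vertex along it.

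Assign to each query at most three *special* colors:

- At $(o,v)$, they are the color of $o$ and, if $v$ is a corridor vertex, its smallest missing color, if any.
- Inside an edge of the copy $o$, they are the color of $o$ and the color that the edge adds, if any.
- Inside the exit edge from $(o,v)$ to $(o',\rho)$, they are the special colors of $(o,v)$ and the color of $o'$.

Suppose that the target's color is not special for the query. Then the query is a mistake, and the user answers as follows.

At $(o,v)$ the user takes the applicable step among (a)–(d), with a fresh sample as $e$ in (b). This is correct by Lemma 4.4, and it is defined unless $v$ is a true record of level $kL$.

Inside an edge $ab$ of weight $w$, at $j$ steps from $a$, the user points toward $a$ if
$$\operatorname{dist}(a,t)+j\le\operatorname{dist}(b,t)+w-j,$$
and toward $b$ otherwise. This is correct, and it depends on $t$ only through $\operatorname{dist}(a,t)-\operatorname{dist}(b,t)$. Up to sign, this difference is an entry of the table, or $\phi_v(t)$ for an exit edge. Since the color is not special, it is determined by which prefixes of at most two records are true. These records depend only on the query.

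In all remaining cases the user gives any correct feedback.

The answers just described do not use the target's color, and each can be computed from one round of the record game. Fix the learner's random string. Feeding the learner these answers turns it into a player with at most $L^{k^2}$ states. This play of the game is independent of the target's color. It agrees with the real interaction until the player wins or the color is special for a query.

Within $T$ rounds, the first event has probability less than $1/4$ by Lemma 4.3, and the second has probability at most $3T/\Lambda<1/100$. If neither occurs, all $T$ queries are mistakes. ∎

## 5 Tradeoffs between memory and mistakes

We now choose parameters in Theorem 4.1. Say that a graph *forces $Q$ mistakes against $s$ bits* if, for some target distribution and some rule for correct feedback, every learner that uses at most $s$ bits errs in each of the first $\lceil Q\rceil$ rounds with probability at least $2/3$.

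### 5.1 Weighted graphs

**Theorem 5.1.** *There is $c>0$ such that for all large $n$ and all $1\le K\le n^c$, some feedback graph with at most $n$ vertices forces $K\log n$ mistakes against*
$$\frac{c\log^2n}{\log 2K}\ \text{ bits.}$$

*Proof.* Let $L$ be the least power of two with $L\ge C_1K^2$, for a large constant $C_1$. Take $m=1$ and $k=\lfloor\log n/(C\log L)\rfloor$. For small $c$ and large $n$ we have $k\ge1$, so $k\ge\log n/(2C\log L)$. The graph has at most $n$ vertices, and
$$T\ge\frac{kL}{800}\ge\frac{\sqrt L\,\log n}{1600\,C}\ge K\log n,\qquad k^2\log L\ge\frac{\log^2n}{4C^2\log L}.$$
Finally, $\log L=O(\log2K)$. ∎

Solving for $K$ gives the following.

**Corollary 5.2.** *For each fixed $a\ge1$, there are feedback graphs that force $n^{\Omega(1/a)}$ mistakes against $a\log n$ bits.*

### 5.2 Unweighted graphs

For large $K$ the graphs above have very large weights. Increasing $m$ makes the weights small enough to subdivide.

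**Theorem 5.3.** *There is $c>0$ such that for all large $n$ and all $1\le K\le2^{(\log n)^{1/3}}$, some unweighted feedback graph with at most $n$ vertices forces $K\log n$ mistakes against*
$$\frac{c\log^2n}{\log 2K}\cdot\Big(1+\frac{\log 2K}{\log\log n}\Big)^{-2}\ \text{ bits.}$$
*For fixed $K$, the graph has diameter $(\log n)^{O(1)}$.*

*Proof.* Choose $L$ as before, and let
$$m=\Big\lceil\frac{4\log L}{\log\log n}\Big\rceil,\qquad k=\Big\lfloor\frac{\log n}{4Cm\log L}\Big\rfloor .$$
For large $n$ we have $m\le\log L=O((\log n)^{1/3})$, so $k\ge1$. Also $L^{1/m}\le(\log n)^{1/4}$. The graph $G$ has at most $n^{1/4}$ vertices, and the logarithm of its largest weight is
$$O\big(mL^{1/m}\log(kL)\big)=O\big((\log n)^{11/12}\big).$$
Its subdivision therefore has at most $n$ vertices.

We have $T=\Omega(L\log n/\log^2L)$, which is at least $K\log n$ when $C_1$ is large. The memory bound is $k^2\log L=\Omega(\log^2n/(m^2\log L))$, as claimed. For fixed $K$, the value of $L$ is constant and $m=1$, so the diameter is $(kL)^{O(L)}=(\log n)^{O(1)}$. ∎

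Taking $K$ constant, polylogarithmic, and as large as allowed gives three cases.

**Corollary 5.4.** *In the worst case over unweighted graphs:*

1. *$O(\log n)$ expected mistakes require $\Omega(\log^2n)$ bits.*
2. *$(\log n)^{O(1)}$ expected mistakes require $\Omega(\log^2n/\log\log n)$ bits.*
3. *A learner with $O(\log n)$ bits makes at least $2^{(\log n)^{1/3}}$ mistakes in expectation.*

Without noise, following the feedback achieves $O(\log n)$ mistakes with $O(\log n)$ bits whenever the diameter is $O(\log n)$. By Theorem 5.3, no learner extends this guarantee to polylogarithmic diameter.

### 5.3 Moving targets

When the target moves, the learner pays again after every move.

**Corollary 5.5.** *Take a graph and memory bound from Theorem 5.1 or 5.3. If the target may move arbitrarily $B$ times in $R\ge(B+1)\lceil K\log n\rceil$ rounds, then every learner within the memory bound can be made to incur at least $\frac23(B+1)K\log n$ mistakes in expectation.*

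*Proof.* Draw an independent target for each of $B+1$ blocks of $\lceil K\log n\rceil$ rounds. The learner's state at the start of a block is independent of the new target, so it can be treated as part of the random string. The static bound then applies to each block. ∎

For $R=(B+1)\lceil K\log n\rceil$, Corollary 3.2 gives $O(B\log n)$ mistakes on the same instances with $O(\log^2n)$ bits. The memory needed for $O(\log n)$ mistakes per move is therefore $\Theta(\log^2n)$.

Our bounds match for constant $K$, and they match up to a factor of $\log\log n$ for polylogarithmic $K$. We do not know whether $O(\log^2n/\log 2K)$ bits always suffice for $O(K\log n)$ mistakes, or whether Corollary 5.2 holds on unweighted graphs.

## APPENDIX

## A Proof of Lemma 4.3

Three ingredients come from Raz [2016]: labeling states by affine subspaces, grouping these subspaces, and bounding the probability of reaching a fixed one. We use a greedy form of the grouping, similar to the density-restoring partitions of Göös et al. [2017].

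The additional difficulty is that the player chooses its tests, and that some of its guesses succeed. Failed tests also leave a conditional distribution that is not uniform on a subspace. We therefore compare the game with an ideal process by pointwise domination, and show that each successful guess helps in only one stage.

A *system* is a vector space $E$ of affine functions of the key whose common zero set $Z(E)$ is nonempty. An affine function vanishes on $Z(E)$ exactly when it lies in $E$. Let $\mu_E$ be the uniform distribution on $Z(E)$. The *head* $\operatorname{hd}(f)\in\mathbb F^{2h}$ of an affine function $f$ is its vector of coefficients on $\bar x$.

We treat winning as one extra absorbing state, entered at the end of the round. We will often use $T\le L^k$.

### A.1 The ideal process

The ideal process has no key. It keeps the player's state and a system $E$, initially $\{0\}$, and answers the player as follows.

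- A test of an equation $e$ that is constant on $Z(E)$ passes exactly when $e\in E$.
- Any other test is *undetermined*. With probability $1/L$ it passes and $E$ becomes $E+\langle e\rangle$. We call this a *surprise*. Otherwise the test fails and $E$ is unchanged.
- A sample $e$ is generated from a key drawn afresh from $\mu_E$, and $E$ becomes $E+\langle e\rangle$.

At the end of each round, the grouping below either replaces $E$ by a subspace of dimension less than $4k$ or discards the run. A run is *spoiled* as soon as one of the following happens.

- **(S1)** The total number of surprises reaches $\lceil k/2\rceil$.
- **(S2)** A sample of position $\alpha<L$ has its head in $\operatorname{hd}(E)+Y_\beta$ for some $\beta\ne\alpha$, where $E$ is the system just before the sample.
- **(S3)** The grouping discards the run.

A spoiled run finishes the tests and sample of its round and then stops. An unspoiled run always has $\dim E\le5k$.

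**Grouping.** Let $\theta=L^{-9k}$. Fix a round and a state. Let $\pi(E)$ be the probability of ending this round unspoiled, in this state, with system $E$ before grouping. While $\pi$ is nonzero, choose a system $F$ of dimension at most $4k$ that maximizes
$$\theta^{-\dim F}\,\pi\{E:E\supseteq F\}.$$
If $\dim F<4k$, all remaining $E\supseteq F$ form a group. They are replaced by $F$ and removed from $\pi$, and we repeat. If $\dim F=4k$, we discard everything that remains.

In the second case, comparing $F$ with $\{0\}$ shows that the discarded mass is at most
$$\theta^{-4k}\,\pi\{E:E\supseteq F\}.\tag{2}$$

In the first case, let $E$ and $E'$ be independent draws from the group, with probabilities proportional to $\pi$. Comparing $F$ with $F+\langle f\rangle$ shows that $\Pr[f\in E']\le\theta$ for every affine function $f\notin F$. Let $\bar\mu=\mathbb E\,\mu_E$, which is supported on $Z(F)$. Then
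$$|Z(F)|\sum_x\bar\mu(x)^2=\mathbb E\,\frac{|Z(F)|\,|Z(E)\cap Z(E')|}{|Z(E)|\,|Z(E')|}\le\mathbb E\,\frac{|E\cap E'|}{|F|}\le1+L^{5k}\theta .$$
The first inequality holds because the two fractions are equal, by counting dimensions, whenever the zero sets intersect. By Cauchy–Schwarz,
$$\|\bar\mu-\mu_F\|_1\le\sqrt{L^{5k}\theta}=L^{-2k}.\tag{3}$$

### A.2 Spoiled runs are rare

**(S1).** Let $j=\lceil k/2\rceil$. At most two tests fail in a round, so the first $j$ surprises must occur among the first $2T+j$ undetermined tests. This has probability at most
$$\binom{2T+j}{j}L^{-j}\le\Big(\mathrm e\,\Big(\frac1{100}+\frac1{512}\Big)\Big)^{j}\le30^{-k/2}.$$

**(S2).** Since $Y_\alpha\cap Y_\beta=\{0\}$, the space $Y_\alpha\cap(\operatorname{hd}(E)+Y_\beta)$ has dimension at most $\dim E\le5k$. The head of a sample is uniform in $Y_\alpha$ given the past. Summing over rounds and over $\beta$ gives probability at most $T\cdot L\cdot L^{5k-h}\le L^{-k}$.

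**(S3).** Fix a system $F$ of dimension $4k$. It contains no nonzero constant, so its elements with zero head form a space of dimension at most $k$. Thus $\dim\operatorname{hd}(F)\ge3k$.

Follow the quantity $\dim(\operatorname{hd}(E)\cap\operatorname{hd}(F))$ along an unspoiled run. It starts at 0, and grouping does not increase it. Adding an equation increases it by at most 1, and only if the head of that equation is a nonzero element of $\operatorname{hd}(E)+\operatorname{hd}(F)$. This space has dimension at most $9k$, so a sample increases the quantity with conditional probability at most $L^{9k-h}$.

There are fewer than $k$ surprises, so reaching $E\supseteq F$ requires at least $2k$ such samples. Its probability is therefore at most
$$T^{2k}L^{2k(9k-h)}\le L^{-44k^2}.$$
By (2), each round and state discards mass at most $L^{36k^2-44k^2}$. There are $T$ rounds and at most $L^{k^2}+1$ states, so (S3) has probability at most $L^{-k}$.

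Altogether,
$$\Pr[\text{spoiled}]\le30^{-k/2}+2L^{-k}.\tag{4}$$

### A.3 Unspoiled runs do not win

Let the *frontier* be the highest level of an equation that has passed a test or been sampled, initially 0. A sample is at most one level above the frontier. By Lemma 4.2, an equation of stage greater than $i$ is tested only after an equation of level $iL$ has passed. In a winning run, the frontier thus takes each of the values $L,2L,\dots,kL$.

Let *period $i$* consist of the steps after the frontier reaches $(i-1)L$, up to and including the step at which it reaches $iL$. Suppose that period $i$ of an unspoiled run contains no surprise. We claim that while the frontier is $(i-1)L+\alpha$ with $0\le\alpha<L$,
$$\text{no }f\in E\text{ with a nonzero coefficient on }x_i\text{ has }\operatorname{hd}(f)\in Y_\beta\text{ for any }\beta>\alpha.\tag{5}$$

At the start of the period, $E$ lies in the span of equations of earlier stages. These do not involve $x_i$, so (5) holds. Grouping only shrinks $E$, and tests leave $E$ unchanged. An equation that passes lies in $E$, so by (5) it does not advance the frontier.

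It remains to consider a sample $e$, of position $\alpha'$, that does not end the period. Let the frontier after it be $(i-1)L+\alpha$. Suppose that $f+ae$, with $f$ in the old system and $a\in\mathbb F$, violates (5) for some $\beta>\alpha$. Then $a\ne0$, and there are two cases.

- If $\alpha'\in\{\beta,L\}$, then $\alpha'>\alpha$, so $e$ belongs to an earlier stage. It does not involve $x_i$, and its head lies in $Y_\beta$. So $f$ already violated (5).
- Otherwise $\alpha'<L$, $\alpha'\neq\beta$, and $\operatorname{hd}(e)\in\operatorname{hd}(E)+Y_\beta$ for the old system $E$. So the run is spoiled by (S2).

Both cases are impossible, which proves (5).

In a period without a surprise, the frontier therefore advances only through samples, one level at a time. Such a period contains at least $L$ samples. The whole run has at most $T\le kL/400$ samples, so more than $k/2$ of the $k$ periods of a winning run contain a surprise. Such a run is spoiled by (S1).

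### A.4 Comparison with the real game

Let $P_r$ be the joint law of the state and the key after $r$ rounds of the real game. Define a subprobability measure $Q_r$ on the same pairs by running the ideal process for $r$ rounds, keeping only unspoiled runs, and drawing the key from $\mu_E$. Then $P_0=Q_0$. Let $\eta=(1-1/L)^{-2}$.

Suppose that the real key has law $\mu_E$. For a determined test, a passed undetermined test, or a sample, the ideal process gives exactly the probability of the outcome and the conditional law of the key. For a failed undetermined test, the restriction of $\mu_E$ to that outcome is pointwise at most $\mu_E$, whereas the ideal process assigns $(1-1/L)\mu_E$.

At most two tests fail in a round. Hence one real round applied to $Q_{r-1}$ gives a measure that is pointwise at most $\eta Q_r^+$. Here $Q_r^+$ is defined like $Q_r$, but before the grouping of round $r$ and before removing the runs spoiled in that round. By (3),
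$$\|Q_r^+-Q_r\|_1\le\Pr[\text{spoiled in round }r]+L^{-2k}.$$

A real round preserves total mass and pointwise inequalities, and $\eta\ge1$. By induction,
$$P_T\le\eta^T(Q_T+\Xi)$$
for a nonnegative measure $\Xi$ of mass at most $\Pr[\text{spoiled}]+TL^{-2k}$.

By Section A.3, $Q_T$ gives no mass to the winning state. Using (4) and $\eta^T\le \mathrm e^{4T/L}\le \mathrm e^{k/100}$, we conclude that
$$\Pr[\text{win}]\le \mathrm e^{k/100}\big(30^{-k/2}+3L^{-k}\big)<\frac14 .\qquad\blacksquare$$
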